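# The Price of Sparse and Alternative Subgroup Descriptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Limiting the number of features makes a subgroup description easier to read. On benchmark data, this costs little quality, since additional features have decreasing marginal utility. We ask how much of this observation holds on every dataset. Let $q_k$ be the best normalized weighted relative accuracy achievable with $k$ features. First, we show that the inequalities $0\le q_n-q_k\le 1-k/n$ characterize, asymptotically, all sequences $(q_k)$ that can occur. Second, if $n$ features achieve quality $Q$, the quality guaranteed for $k=\rho n$ features has a phase transition. It is $Q-1+\rho+o(1)$ for $\rho>1-Q$, but only $\Theta(1/n)$ for $\rho<1-Q$. Third, we determine the sharp exponent of the remaining quality as $Q\to0$. It equals $Q^{(1+o(1))\theta(\rho)}/n$, where
$$\theta(\rho)=\frac{\pi}{2\arcsin\frac{\rho}{2-\rho}},$$
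whenever $\sqrt{n\log(1/Q)}\ll k\le(1-\Omega(1))n$. This also gives the sharp exponent for the weight needed to approximate AND by short conjunctions. A polynomial-time method that drops conditions and reverses at most one attains all these guarantees. The same bounds govern alternative subgroup descriptions.

## 1 Introduction

**Motivation.** A subgroup is a box in feature space that should contain many positive and few negative data objects. Bach [1] studies two constraints on its description. A *feature-cardinality constraint* permits at most $k$ features. An *alternative description* must deselect at least $\tau$ features of a given description. In experiments on 27 datasets, mean quality grows with $k$ at a decreasing rate for most search methods, and one or two features already deliver most of it. The quality of alternatives falls as $\tau$ grows. The theory in [1] concerns the runtime under these constraints. It does not address what they can cost in quality.

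**Problem statement.** Suppose a dataset has a subgroup of quality $Q$ with $n$ features. What quality is guaranteed with $k<n$ features? The shorter description may use any features and any bounds, so the question concerns the constraint itself rather than a search method. More generally, which curves of quality over $k$ are possible? In particular, is decreasing marginal utility a law?

**Related work.** In subgroup discovery, the influence of $k$ on quality has been studied empirically [1, 8, 14]. The closest theory comes from approximate inclusion–exclusion [11, 13] and bounded indistinguishability [2, 3, 10, 16]. It tells when $k$ features can be entirely uninformative and bounds related distinguishing advantages up to unspecified factors in the exponent. Population recovery [7, 15] has sharp exponents for tests that are arbitrary functions of the observed bits. A subgroup is a single conjunction, and it must favor a prescribed class. Both restrictions change the answer.

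**Contributions.** We make four contributions.

First, we characterize the possible quality curves asymptotically. The $k$-th feature adds at most $1/k$ to the quality, but the curve need not be concave.

Second, we locate a phase transition of the guaranteed quality and determine its order on both sides and at the critical point.

Third, we find the sharp exponent of the quality that remains below the transition. This is our main technical result. It also determines the leading constant in a degree–weight trade-off for AND.

Fourth, we give a polynomial-time pruning method that attains our lower bounds, and we transfer the results to alternative descriptions.

**Theoretical results.** The table lists the guaranteed quality, with $\rho=k/n$ and $\tau=n-k$.

| Range | Guaranteed quality | Source |
|---|---|---|
| $Q\ge\frac{2\tau+1}{n+\tau+1}$ | exactly $Q-\tau/n$ | Proposition 3 |
| fixed $\rho>1-Q$ | $Q-1+\rho+e^{-\Omega(n)}$ | Proposition 5 |
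| fixed $\rho=1-Q$ | $\Theta(\log n/n)$ | Proposition 5 |
| fixed $\rho<1-Q$ | $\Theta(1/n)$ | Proposition 5 |
| $Q\to0$, $\sqrt{n\ln(1/Q)}\ll k\le(1-c)n$ | $Q^{(1+o(1))\theta(\rho)}/n$ | Proposition 6 |
| $Q\le 2/3$, $k\le c_0\sqrt{n\ln(1/Q)}$ | $0$ | known, cf. Section 4.3 |

**Outline.** Section 2 fixes notation, and Section 3 presents the pruning method. Section 4 states the results, which Section 5 compares with earlier work. Section 6 closes with open problems. All proofs are in Appendix A.

## 2 Fundamentals of Subgroup Discovery

We recall the setting of [1] (cf. Section 2.1) and then define the quantities we study (cf. Section 2.2).

### 2.1 Subgroups and Their Quality

**Dataset and subgroup.** A dataset consists of $m$ data objects with real-valued features and binary labels, and both classes occur. A *subgroup* $B$ assigns a closed, possibly unbounded interval to each feature. Its members are the data objects that lie in all intervals. A feature is *selected* if its interval excludes at least one data object. We call the interval of a selected feature a *condition*.

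**Subgroup quality.** Let $P(B)$ and $N(B)$ be the fractions of the positive and of the negative data objects that lie in $B$. As in the experiments of [1], *quality* means normalized weighted relative accuracy [12]. If the dataset has $m^+$ positives and $B$ has $m_b$ members, $m_b^+$ of them positive, this is
$$\mu(B)=\frac{m_b^+\,m-m^+\,m_b}{m^+(m-m^+)}=P(B)-N(B).$$
Thus, $\mu$ is a signed measure of total mass zero. The unrestricted subgroup has quality $0$.

### 2.2 Guaranteed Quality

**Definition 1 (Quality curve).** For a dataset and $k\ge1$, let $q_k$ be the maximum of $\mu(B)$ over all subgroups with at most $k$ selected features. The sequence $(q_k)_{k\ge1}$ is the *quality curve* of the dataset. Let $q_k^\pm$ be the corresponding maximum of $|\mu(B)|$.

**Definition 2 (Guaranteed quality).** For integers $1\le k<n$ and $Q\in(0,1)$, let
$$f(n,k,Q)=\inf\{q_k: q_n\ge Q\},\qquad f^\pm(n,k,Q)=\inf\{q^\pm_k: q^\pm_n\ge Q\}.$$
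The infima range over all datasets, with any number of data objects and features.

The variant $f^\pm$ models a user who accepts a subgroup for either class.

## 3 Drop-and-Flip

This section describes the method behind our lower bounds.

**Dropping conditions.** Let $B$ have at most $n$ selected features. We number its conditions $1,\dots,n$, padding with conditions that always hold. For $S\subseteq\{1,\dots,n\}$, the subgroup $B_S$ keeps only the conditions in $S$.

Let $w(x)$ be the number of conditions that data object $x$ violates. Let $P_w$ and $N_w$ be the fractions of positives and negatives with $w(x)=w$, and put $\mu_w=P_w-N_w$. In particular, $\mu_0=\mu(B)$. A uniformly random set of $a$ conditions avoids $w$ given conditions with probability
$$\pi_a(w)=\binom{n-a}{w}\Big/\binom nw\le(1-a/n)^w,$$
which is nonincreasing in $w$. Hence the mean of $\mu(B_S)$ over all $S$ with $|S|=a$ is
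$$t_a=\sum_{w=0}^n\mu_w\,\pi_a(w).$$

**Flipping a condition.** Order $S$ as $j_1,\dots,j_a$. A *flip* of $B_S$ keeps conditions $j_1,\dots,j_{i-1}$ for some $i\le a$. It further requires the feature of condition $j_i$ to lie strictly on one chosen side of its interval. There are $2a$ flips, some of which may be empty. On a finite dataset, each is a subgroup with at most $a$ selected features.

> **Algorithm 1: Drop-and-Flip.**
> *Input:* a dataset, a subgroup $B$ with $n$ conditions, and $k<n$.
> 1. Start with the unrestricted subgroup as the only candidate.
> 2. For each $a\in\{1,\dots,k\}$ and $\sigma\in\{-1,+1\}$:
>    - Let $e_a(S)$ be the mean of $\mu(B_{S'})$ over all $S'\supseteq S$ with $|S'|=a$.
>    - Set $S=\emptyset$. While $|S|<a$, add an index $j\notin S$ that maximizes $\sigma\, e_a(S\cup\{j\})$.
>    - Add $B_S$ and its flips to the candidates.
> 3. Return a candidate of highest quality.

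**Proposition 1 (Guarantee of Drop-and-Flip).** *Algorithm 1 runs in polynomial time. It returns a subgroup with at most $k$ selected features and quality at least*
$$\max_{1\le a\le k}\ \max\{t_a,\ -t_a/(2a)\}.$$

Every lower bound on $f$ below is a lower bound on this expression. Algorithm 1 therefore attains it when started from any subgroup with at most $n$ features and quality at least $Q$.

## 4 Subgroup Quality under Constraints

We treat whole quality curves first (cf. Section 4.1). We then turn to the phase transition (cf. Section 4.2), the quality that remains below it (cf. Section 4.3), and alternatives (cf. Section 4.4).

### 4.1 Quality Curves

**Definition 3 (Admissible sequence).** A sequence $(Q_k)_{k\ge1}$ in $[0,1]$ is *admissible* if $0\le Q_n-Q_k\le1-k/n$ for all $k\le n$.

**Proposition 2 (Characterization of quality curves).** *Every quality curve is admissible. Conversely, let $(Q_k)$ be admissible, let $L\ge2$ be an integer, and put $k_0=L\lceil2L\ln(2L)\rceil$. Then some dataset with binary features satisfies $|q_k-Q_k|\le1/L$ for all $k\ge k_0$.*

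The first part is a standard averaging argument. It gives $q_k-q_{k-1}\le1/k$, a weak form of decreasing marginal utility that holds on every dataset. The second part shows that, asymptotically, there is no further law. For example, a curve may stay near $0$ up to $k=n/2$ and then rise linearly to $1/2$ at $k=n$.

### 4.2 Phase Transition

Proposition 2 gives $f(n,k,Q)\ge Q-1+k/n$. This bound is often exact, even for short descriptions.

**Proposition 3 (Exact guarantee).** *Let $\tau=n-k$. If $Q\ge(2\tau+1)/(n+\tau+1)$, then $f(n,k,Q)=Q-\tau/n$.*

For example, going from three features to two costs exactly $1/3$ in the worst case whenever $Q\ge3/5$.

The linear bound is vacuous for $k\le(1-Q)n$. To go further, define
$$\theta(\rho)=\frac{\pi}{2\arcsin\frac{\rho}{2-\rho}}\qquad(0<\rho<1).$$
We have $1/\rho\le\theta(\rho)\le\pi/\rho$ and $\theta(2/3)=3$. Also, $\theta(\rho)\sim\pi/\rho$ as $\rho\to0$.

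**Proposition 4 (Guarantee for arbitrary parameters).** *For every $s\in(0,1)$, put $\theta_s=\theta((1-s)k/n)$. Then*
$$f^\pm(n,k,Q)\ \ge\ 2(Q/2)^{\theta_s}-e^{-s^2k/2},\qquad f(n,k,Q)\ \ge\ \frac{2(Q/2)^{\theta_s}-e^{-s^2k/2}}{2k}.$$

**Proposition 5 (Phase transition).** *Fix $Q,\rho\in(0,1)$, let $k=\lfloor\rho n\rfloor$, and let $n\to\infty$. Then*
$$f(n,k,Q)=\begin{cases}Q-1+k/n+e^{-\Omega(n)}&\text{if }\rho>1-Q,\\ \Theta(\log n/n)&\text{if }\rho=1-Q,\\ \Theta(1/n)&\text{if }\rho<1-Q.\end{cases}$$

For a subgroup of quality $1/2$, keeping 60% of its features guarantees quality $0.1$. Keeping 40% guarantees only order $1/n$, however the shorter description is chosen. This collapse comes from prescribing the class of interest: by Proposition 4, $f^\pm$ stays bounded away from zero for all fixed $\rho$ and $Q$.

The proof also shows that flips are necessary. For $\rho<1-Q$, it gives datasets in which every $B_S$ with $1\le|S|\le k$ has negative quality. Pruning that only deletes conditions is useless there, whereas one flip achieves the optimal order.

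### 4.3 Residual Quality

Our main result shows that the exponent $\theta$ in Proposition 4 is optimal, uniformly over a wide range of $k$.

**Proposition 6 (Sharp exponent).** *Fix $c>0$. Along every sequence of triples $(n,k,Q)$ with*
$$Q\to0,\qquad k\le(1-c)n,\qquad \frac{k^2}{n\ln(1/Q)}\to\infty,$$
*we have*
$$f(n,k,Q)=\frac1n\,Q^{(1+o(1))\,\theta(k/n)}\qquad\text{and}\qquad f^\pm(n,k,Q)=Q^{(1+o(1))\,\theta(k/n)}.$$

For instance, keeping two thirds of the features leaves quality $Q^{3+o(1)}/n$ in the worst case. For $k=o(n)$, the guarantee is $\frac1n\exp\big(-(\pi+o(1))\frac nk\ln\frac1Q\big)$.

**Range of validity.** The third hypothesis cannot be dropped. For $2^{-n}\le\varepsilon\le1/3$, approximating the $n$-bit AND pointwise within $\varepsilon$ requires polynomials of degree $\Theta(\sqrt{n\log(1/\varepsilon)})$ [6, 11]. By linear-programming duality, there is a constant $c_0>0$ with the following property. For $2^{1-n}\le Q\le2/3$ and $k\le c_0\sqrt{n\ln(1/Q)}$, two distributions on $\{0,1\}^n$ agree on every set of $k$ coordinates, yet their probabilities of $0^n$ differ by at least $Q$. Hence $f(n,k,Q)=0$ in this range.

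**Approximating AND.** Let $\mathrm{wt}(n,k,\varepsilon)$ be the minimum of $\sum_C|c_C|$ over all linear combinations $\sum_Cc_C\mathbf 1_C$ that approximate the $n$-bit AND pointwise within $\varepsilon$. Here, $C$ ranges over conjunctions of at most $k$ literals.

**Proposition 7 (Sharp degree–weight trade-off).** *Under the hypotheses of Proposition 6 with $\varepsilon$ in place of $Q$,*
$$\ln\mathrm{wt}(n,k,\varepsilon)=(1+o(1))\,\big(\theta(k/n)-1\big)\ln(1/\varepsilon).$$

### 4.4 Alternative Subgroup Descriptions

Under the deselection dissimilarity of [1], an alternative is *valid* if at least $\tau$ features selected in the original description are not selected in it.

**Proposition 8 (Price of an alternative).** *Let $1\le\tau<n$. Consider all datasets together with an original subgroup that has exactly $n$ selected features and quality at least $Q$. The infimum of the best quality of a valid alternative equals $f(n,n-\tau,Q)$.*

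In the worst case, each deselected feature thus costs about $1/n$ until $\tau$ reaches $Qn$. Beyond that point, all valid alternatives can have quality $O(1/n)$. This upper bound applies in particular to the alternative most similar to the original, which is the one that [1] searches for.

## 5 Related Work

Relevant work comes from subgroup discovery (cf. Section 5.1) and from approximation theory (cf. Section 5.2).

### 5.1 Subgroup Discovery

**Feature cardinality.** Friedman and Fisher [8] shorten descriptions by deleting features one at a time. Meeng and Knobbe [14] and Bach [1] compare cardinality thresholds experimentally. Boley and Grosskreutz [4] study the complexity of finding a shortest description with exactly the same members. We know of no earlier characterization of quality curves or of the worst-case quality under a cardinality constraint.

### 5.2 Other Fields

**Approximate inclusion–exclusion.** Linial and Nisan [13] and Kahn, Linial, and Samorodnitsky [11] ask how well the intersections of at most $k$ events determine the probability of a union. In our terms, this line of work determines when $f$ vanishes. We determine how large $f$ is when it does not.

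**Degree–weight trade-offs.** For constant error, degree-$k$ approximations of AND have weight $2^{\tilde\Theta(n/k)}$ [16]; see also [2, 3]. Huang and Viola [10] achieve degree $O(k)$ and Fourier weight $2^{O(n\log(1/\varepsilon)/k)}$, and they show tightness for $k=(1-\Omega(1))n$. The form $\exp(-\Theta(\frac nk\log\frac1Q))$ is therefore expected from earlier work. These results leave the constant in the exponent open. Propositions 6 and 7 determine it for conjunctions, though not for the Fourier basis. The phase transition and the factor $1/n$ arise from one-sided quality, which these works do not consider.

**Population recovery.** De, O'Donnell, and Servedio [7] and Polyanskiy, Suresh, and Wu [15] reduce a related estimation problem to extremal problems for generating functions. Our proof of Proposition 4 follows this idea, including the use of the three-lines theorem. Arbitrary tests on a random $\rho$-fraction of the bits lead to a circle and, for $\rho<1/2$, to the exponent $(1-\rho)/\rho$ [7, Theorem 4.1]. Conjunctions lead to a real segment instead. The number $1/\theta(\rho)$ is the classical harmonic measure of the slit $[1-\rho,1]$ seen from the center of the unit disk [9]. Borwein, Erdélyi, and Kós [5] use estimates of this type with unspecified constants.

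The main difficulty in Proposition 6 is the matching construction. It must have small coefficient sum and the right sign, and it must control all conjunctions with reversed literals, uniformly as $k/n\to0$.

## 6 Conclusions and Future Work

### 6.1 Conclusions

Decreasing marginal utility holds on every dataset only in the weak form of Definition 3. Dropping a fraction of a description's features costs at most the same amount of quality. Once that fraction exceeds the original quality, only order $1/n$ is guaranteed, with a dependence on $Q$ governed by $\theta$. The much milder losses observed in [1] are therefore a property of the benchmark data.

### 6.2 Future Work

**Remaining ranges.** We do not determine the exponent for $k=\Theta(\sqrt{n\log(1/Q)})$, or for $k/n\to1$ below the transition. The constants hidden in Proposition 5 are also open.

**Datasets.** Our bounds concern training quality and allow arbitrarily many data objects. It would be useful to find checkable properties of a dataset that force a concave quality curve.

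## A Appendix

Section A.1 collects three lemmas. The remaining sections prove the propositions in order. Throughout, $\rho=k/n$ unless $\rho$ is fixed in advance.

### A.1 Auxiliary Results

A *$k$-conjunction* on $\{0,1\}^n$ prescribes the values of at most $k$ coordinates. On a dataset with binary features, a subgroup with at most $k$ selected features is empty or has the same members as a $k$-conjunction.

**Lemma 1 (From distributions to datasets).** *Let $P,N$ be distributions on $\{0,1\}^n$, and let $\mu=P-N$ satisfy $\mu(0^n)\ge Q$. Then $f(n,k,Q)\le\max_C\mu(C)$ and $f^\pm(n,k,Q)\le\max_C|\mu(C)|$, where $C$ ranges over the $k$-conjunctions.*

*Proof.* Mix the point mass at $0^n$ into $P$ and the point mass at $1^n$ into $N$, each with a small weight. Since $Q<1$, this makes $\mu(0^n)>Q$. Next, approximate both distributions by rational ones, preserving this inequality. Rational distributions are the class distributions of a finite dataset. Both steps change each $\mu(C)$ arbitrarily little. ∎

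**Lemma 2 (Slit estimate).** *Let $0<\rho<1$. If a polynomial $g$ satisfies $|g|\le A$ on the closed unit disk and $|g|\le M$ on $[1-\rho,1]$, then $|g(0)|\le A^{1-1/\theta(\rho)}M^{1/\theta(\rho)}$.*

*Proof.* Put $u=\rho/(2-\rho)$ and
$$z(\zeta)=\frac{\sin\zeta-u}{\sin\zeta+u}\qquad(0\le\operatorname{Re}\zeta\le\pi/2).$$
On this strip, $\operatorname{Re}\sin\zeta\ge0$, so $|z(\zeta)|\le1$. On the line $\operatorname{Re}\zeta=\pi/2$, the number $\sin\zeta$ is real and at least $1$. There, $z(\zeta)\in[\frac{1-u}{1+u},1)=[1-\rho,1)$. Finally, $z(\arcsin u)=0$. Apply Hadamard's three-lines theorem to the bounded analytic function $g(z(\zeta))$ at $\zeta=\arcsin u$. ∎

Let $\nu_w$ be the following distribution on $\{0,1\}^n$. Draw $w$ coordinates independently and uniformly, set them to $1$, and set all others to $0$.

**Lemma 3 (From power series to distributions).** *Let $H(z)=\sum_{w\ge0}H_wz^w$ have real coefficients and radius of convergence greater than $1$. Suppose $H(1)=0$ and $\sum_w|H_w|\le2$. Then $\mu=\sum_wH_w\nu_w$ is a difference of two distributions, and $\mu(0^n)=H(0)$. For a conjunction that prescribes $a$ zeros and $b$ ones, with $a+b\le k$, its value $T(a,b)$ satisfies*
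$$T(a,0)=H(1-a/n),\qquad |T(a,b)|\le n^{-b}\max_{[1-\rho,1]}|H^{(b)}|.$$

*Proof.* The positive coefficients and the absolute values of the negative coefficients have the same sum $t\le1$. Form the two corresponding mixtures of the $\nu_w$ and add $(1-t)\nu_0$ to each. This gives the two distributions. Only $\nu_0$ gives mass to $0^n$.

Under $\nu_w$, any $a$ given coordinates are all zero with probability $(1-a/n)^w$. Inclusion–exclusion gives
$$T(a,b)=\sum_{i=0}^b(-1)^i\binom bi H\Big(1-\frac{a+i}n\Big)=\int_{[0,1/n]^b}H^{(b)}\Big(1-\frac an-y_1-\dots-y_b\Big)\,dy.$$
All arguments lie in $[1-\rho,1]$. ∎

### A.2 Proof of Proposition 1

We have
$$e_a(S)=\sum_{x\in B_S}\mu(\{x\})\binom{n-|S|-w(x)}{a-|S|}\Big/\binom{n-|S|}{a-|S|},$$
which can be computed in polynomial time. For $|S|<a$, the value $e_a(S)$ is the mean of $e_a(S\cup\{j\})$ over $j\notin S$. Thus, $\sigma e_a(S)$ never decreases during the loop. Since $e_a(\emptyset)=t_a$, the loop ends with $\sigma\mu(B_S)\ge\sigma t_a$.

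For $\sigma=+1$, this gives quality at least $t_a$. For $\sigma=-1$, note that the $2a$ flips partition the complement of $B_S$, according to the first violated condition and the side of the violation. Their qualities sum to $-\mu(B_S)\ge-t_a$, so one of them has quality at least $-t_a/(2a)$. ∎

### A.3 Proof of Proposition 2

**Necessity.** Monotonicity is immediate. Let $k<n$, and let $B$ attain $q_n$. Then
$$q_k\ge t_k\ge\mu_0-\sum_{w\ge1}N_w\pi_k(w)\ge q_n-\pi_k(1)=q_n-(1-k/n).$$

**Construction.** Put $\varepsilon=1/L$ and $W=\lceil2L\ln(2L)\rceil$, so $k_0=LW$. For $i\in\{1,\dots,L\}$, let $n_i$ be the least $k\ge k_0$ with $Q_k\ge i/L$, if one exists. The $n_i$ exist for an initial segment of indices and are nondecreasing. If none exists, a dataset with $P=N$ suffices.

Otherwise, create a block of $n_i$ binary features for each such $i$.

- A negative data object has exactly one $1$ in each block. The positions are independent and uniform.
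- A positive data object draws a level $U$ uniformly from $\{1,\dots,L\}$. Blocks $i\ge U$ are zero. Each block $i<U$ is filled independently according to $\nu_W$.

All probabilities are rational, so these distributions come from a finite dataset. Fix $k\ge k_0$.

**Lower bound.** Let $i=\lfloor LQ_k\rfloor$. If $i=0$, then $q_k\ge0>Q_k-\varepsilon$. If $i\ge1$, then $n_i\le k$. Requiring block $i$ to be zero excludes all negatives and keeps exactly the positives with $U\le i$. Thus, $q_k\ge i/L>Q_k-\varepsilon$.

**Upper bound.** Let $C$ be a $k$-conjunction. If it prescribes a $1$, then $\mu(C)\le P(C)\le W/k_0=\varepsilon$. Otherwise, let $\alpha_i$ be the fraction of block $i$ that $C$ sets to zero. Then
$$N(C)=\prod_i(1-\alpha_i)\ge1-\sum_i\alpha_i.$$
If $\sum_i\alpha_i\le\varepsilon/2$, then $\mu(C)\le\varepsilon/2$.

In the remaining case, let $j$ be minimal with $\alpha_1+\dots+\alpha_j>\varepsilon/2$. A positive with $U>j$ satisfies $C$ with probability at most $e^{-\varepsilon W/2}\le\varepsilon/2$. Therefore,
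$$P(C)\le j/L+\varepsilon/2\le Q_{n_j}+\varepsilon/2.$$
If $k\ge n_j$, this is at most $Q_k+\varepsilon/2$. If $k<n_j$, use $\sum_{i<j}\alpha_i\le\varepsilon/2$ and $\sum_{i\ge j}\alpha_i\le k/n_j$. Admissibility then gives
$$\mu(C)\le Q_{n_j}-(1-k/n_j)+\varepsilon\le Q_k+\varepsilon.\qquad∎$$

### A.4 Proof of Proposition 3

Let $1\le W\le n$. Negatives are uniform on the vectors in $\{0,1\}^n$ with exactly one $1$. Positives equal $0^n$ with probability $Q$. Otherwise, they are uniform on the vectors with exactly $W$ ones. Then $\mu(0^n)=Q$.

A conjunction that prescribes a $1$ has quality at most $(1-Q)W/n$. A conjunction of $a$ zeros has quality
$$Q+(1-Q)\pi_a(W)-(1-a/n).$$
This expression vanishes at $a=0$. It is convex in the integer $a$, because $\binom{n-a}{W}$ has nonnegative second differences. Its maximum over $0\le a\le k$ is therefore attained at an endpoint. Lemma 1 yields
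$$f(n,k,Q)\le\max\Big\{\frac{(1-Q)W}n,\ \ Q-1+\frac kn+(1-Q)\pi_k(W)\Big\}.\tag{1}$$

Choose $W=\tau+1$, so $\pi_k(W)=0$. The hypothesis on $Q$ is equivalent to $(1-Q)(\tau+1)/n\le Q-\tau/n$. Hence $f\le Q-\tau/n$, and Proposition 2 gives the reverse inequality. ∎

### A.5 Proof of Proposition 4

Let $B$ have at most $n$ selected features and $|\mu(B)|\ge Q$. Put
$$g(z)=\sum_w\mu_wz^w,\qquad T=\max_{1\le a\le k}|t_a|.$$
Then $|g(0)|\ge Q$, and $|g|\le2$ on the unit disk.

Keep each condition independently with probability $\alpha$. Data object $x$ belongs to the resulting subgroup with probability $(1-\alpha)^{w(x)}$. Conditioning on the number of kept conditions gives
$$g(1-\alpha)=\sum_{a=0}^n\Pr[\mathrm{Bin}(n,\alpha)=a]\;t_a.\tag{2}$$
We have $t_0=0$ and $|t_a|\le1$ for all $a$. For $\alpha\le(1-s)\rho$, the Chernoff bound gives
$$\Pr[\mathrm{Bin}(n,\alpha)>k]\le e^{k(s+\ln(1-s))}\le e^{-s^2k/2}.$$
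Thus, $|g|\le T+e^{-s^2k/2}$ on $[1-(1-s)\rho,1]$. Lemma 2 with $A=2$ implies
$$T+e^{-s^2k/2}\ge2(Q/2)^{\theta_s}.$$
Finally, $q_k^\pm\ge T$, and Proposition 1 gives $q_k\ge T/(2k)$. ∎

### A.6 Proof of Proposition 5

Let $n$ be large. We use $\pi_k(W)\le(1-k/n)^W$ in (1).

**Case $\rho>1-Q$.** Take $W=\lfloor(Q-1+k/n)n\rfloor=\Omega(n)$. Then (1) gives the upper bound, and Proposition 2 gives the lower bound.

**Case $\rho<1-Q$.** Choose a constant $W$ with $(1-Q)(1-\rho/2)^W<1-\rho-Q$. The second term in (1) is then negative, so $f=O(1/n)$. By convexity, every conjunction of between $1$ and $k$ zeros has negative quality in this construction. Proposition 4 with $s=1/2$ gives $f=\Omega(1/n)$.

**Case $\rho=1-Q$.** Taking $W=\lceil(n/k)\ln n\rceil$ in (1) gives $f=O(\log n/n)$.

For the lower bound, let $\mu(B)\ge Q$. We may assume $q_k\le(\ln n)/n$. We have $Q\le\pi_k(1)\le Q+1/n$ and
$$\sum_{w\ge1}N_w\pi_k(w)\le N_1\pi_k(1)+(1-N_1)\pi_k(2).$$
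Inserting both into $t_k\le q_k$ yields
$$\big(\mu(B)-Q\big)+\sum_{w\ge1}P_w\pi_k(w)+(1-N_1)\big(\pi_k(1)-\pi_k(2)\big)\le\frac{1+\ln n}n.$$
All three terms are nonnegative, and $\pi_k(1)-\pi_k(2)\to Q(1-Q)>0$. Hence $N_1\to1$ and $P_0=\mu(B)+N_0\to Q$, uniformly over the datasets considered.

Now put $W=\lfloor\ln n/(2\ln(2/Q))\rfloor$. Then
$$\pi_k(W)=\prod_{i=0}^{W-1}\frac{n-k-i}{n-i}\ge(Q/2)^W\ge n^{-1/2},$$
so $P_1+\dots+P_W\to0$. Let $a=\lceil n/W\rceil=o(n)$. For $w>W$, we have $\pi_a(w)\le1/e$. Therefore,
$$t_a\le Q+\frac{1-Q}e-1+o(1)\le-\frac{1-Q}2.$$
Proposition 1 gives $q_k\ge(1-Q)/(4a)=\Omega(\log n/n)$. ∎

### A.7 Proof of Proposition 6

Put $\Lambda=\ln(1/Q)$. The hypotheses imply
$$\Lambda\to\infty,\qquad \Lambda/\rho=o(k),\qquad \ln n=o(k).\tag{3}$$
Fix $s\in(0,1/100]$. We bound the exponents up to factors that tend to $1$ as $s\to0$, uniformly in $\rho$.

For the uniformity, note that $\arcsin(x)/x$ extends to a positive continuous function on $[0,1]$. Changing $x$ by a factor $1+O(s)$ therefore changes $\arcsin x$ by a factor that tends to $1$ uniformly. In particular, $\theta_s/\theta(\rho)\to1$ uniformly as $s\to0$.

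**Lower bounds.** By (3) and $\theta_s=O(1/\rho)$, eventually $e^{-s^2k/2}\le(Q/2)^{\theta_s}$. Proposition 4 then gives
$$f^\pm\ge(Q/2)^{\theta_s},\qquad f\ge(Q/2)^{\theta_s}/(2n).$$
Letting $s\to0$ proves both lower bounds.

The upper bounds take five steps.

**Step 1: The function $G$.** Let $I=[1-\rho,1]$, and put
$$R=1+s\rho,\qquad\lambda=\frac{R-1+\rho}{R+1-\rho},\qquad v(z)=\lambda\,\frac{R+z}{R-z},\qquad L=\frac{(1-s)\Lambda}{\arcsin\lambda}.$$
Direct calculation gives
$$\frac\rho{2-\rho}\le\lambda\le(1+s)\frac\rho{2-\rho},\qquad1-\lambda\ge1-\rho\ge c,\qquad\lambda L\le\Lambda.$$
The map $v$ sends the disk $|z|<R$ onto the right half-plane. It satisfies $v(0)=\lambda$, and $v\ge1$ on $I$.

Every $v$ in the right half-plane equals $\cos\xi$ for some $\xi$ with $|\operatorname{Re}\xi|<\pi/2$, unique up to sign. Hence $\cosh(L\xi)$ is a well-defined analytic function of $v$; the singularity at $v=1$ is removable. Define
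$$G(z)=e^{-L\pi/2}\big(\cosh(L\xi)-1\big),\qquad\text{where }\cos\xi=v(z).$$
This function is analytic for $|z|<R$ and real for real $z$. It satisfies
$$|G(z)|\le2e^{-L(\pi/2-|\operatorname{Re}\xi|)}\le2.\tag{4}$$
On $I$, the number $\xi$ is purely imaginary, so $G\le0$ there.

**Step 2: Coefficient sum.** Write $\xi=p+iy$. Then
$$|\sin\xi|^2=\sin^2p+\sinh^2y\ge(2/\pi)^2|\xi|^2.$$
Moreover, $|\sinh(L\xi)|\le|\xi|\,e^{L\pi/2}$. For $|\xi|\ge1$, this follows from $|p|<\pi/2$. For $|\xi|<1$, it follows from $|\sinh(L\xi)|\le L|\xi|e^L$ and $Le^{-(\pi/2-1)L}\le1$. Consequently,
$$\Big|\frac{dG}{dv}\Big|=e^{-L\pi/2}\,\frac{L\,|\sinh(L\xi)|}{|\sin\xi|}\le\frac{\pi L}2.$$

For $|z|\le1$, we have $|1-z|\le|R-z|$. Since $v'(z)=2\lambda R/(R-z)^2$ and $R\le2$, it follows that $|(1-z)^2G'(z)|\le2\pi\Lambda$. Thus, $h(z)=(1-z)^2G(z)$ satisfies $|h'|\le8+2\pi\Lambda$ on the closed unit disk. By Cauchy–Schwarz and Parseval, its Taylor coefficients obey
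$$\sum_{w\ge0}|h_w|\le2+\frac\pi{\sqrt6}\Big(\sum_{w\ge1}w^2h_w^2\Big)^{1/2}\le2+\frac\pi{\sqrt6}(8+2\pi\Lambda)\le2(7+5\Lambda).$$
Therefore,
$$H(z)=\frac{(1-z)^2G(z)}{7+5\Lambda}$$
meets the hypotheses of Lemma 3. Also, $H\le0$ on $I$.

**Step 3: Quality of the long description.** Since $\lambda\le1-c$ and $L\to\infty$, we have $L\arccos\lambda\to\infty$. For large $x$, $\cosh x-1\ge e^x/4$. Hence, eventually,
$$H(0)\ge\frac{e^{-L\arcsin\lambda}}{4(7+5\Lambda)}=\frac{Q^{1-s}}{4(7+5\Lambda)}\ge Q.$$

**Step 4: $H$ is small near $I$.** Let $x\in I$ and $|z-x|\le s^2\rho$. On the segment from $x$ to $z$,
$$\Big|\frac{v'}v\Big|=\Big|\frac1{R+z}+\frac1{R-z}\Big|\le1+\frac2{s\rho}\le\frac3{s\rho}.$$
So $v(z)=v(x)e^\sigma$ with $|\sigma|\le\gamma:=3s$, where $v(x)\ge1$.

Write $v(z)=\cos(p+iy)$. We have
$$|v|^2=\cos^2p+\sinh^2y\le\cosh^2y,\qquad|\operatorname{Im}v|=|\sin p\,\sinh y|.$$
The bounds $|v|^2\ge1-2\gamma$ and $|\operatorname{Im}v|\le\gamma|v|$ therefore give
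$$\sin^2p\le\sinh^2y+2\gamma,\qquad|\sin p\,\tanh y|\le\gamma.$$
If $\tanh^2y\ge\gamma$, the second inequality gives $\sin^2p\le\gamma$. Otherwise, $\sinh^2y\le2\gamma$, and the first gives $\sin^2p\le4\gamma$. In both cases, $|p|\le\pi\sqrt\gamma\le6\sqrt s$.

Put $E=e^{-L(\pi/2-6\sqrt s)}$. By (4) and $|1-z|\le2\rho$,
$$|H(z)|\le2\rho^2E\qquad\text{whenever }\operatorname{dist}(z,I)\le s^2\rho.\tag{5}$$

**Step 5: Quality of all short descriptions.** Apply Lemma 3 to $H$. Let $b_0=\lfloor s^2k\rfloor$, and consider a conjunction of $a$ zeros and $b$ ones with $a+b\le k$.

*Case $b=0$.* Steps 2 and 4 give $-2E\le T(a,0)\le0$.

*Case $1\le b\le b_0$.* Cauchy's estimate with radius $s^2\rho$ and (5) give
$$|T(a,b)|\le\frac{b!}{(s^2k)^b}\,2\rho^2E\le\frac{2\rho^2E}{s^2k}\le\frac{2E}{s^2n}.$$

*Case $b>b_0$.* By (4), $|H|\le3$ for $|z|<R$, so $|H_w|\le3R^{-w}$. Under $\nu_w$, any $b_0$ given coordinates all equal $1$ with probability at most $w(w-1)\cdots(w-b_0+1)/n^{b_0}$, by a union bound. Summing over $w$ yields
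$$|T(a,b)|\le\frac{3R}{R-1}\cdot\frac{b_0!}{\big((R-1)n\big)^{b_0}}=\frac{3R}{s\rho}\cdot\frac{b_0!}{(sk)^{b_0}}\le6n\,s^{b_0-1}.$$
The last expression is $e^{-\Omega_s(k)}$ by (3). Since $L=O(\Lambda/\rho)=o(k)$ and $\ln n=o(k)$, it is eventually at most $E/n$.

**Conclusion.** Step 3, Step 5, and Lemma 1 give
$$f(n,k,Q)\le\frac{2E}{s^2n},\qquad f^\pm(n,k,Q)\le\frac{2E}{s^2}.$$
Finally,
$$\ln\frac1E=(1-s)\Big(1-\frac{12\sqrt s}\pi\Big)\frac{\pi}{2\arcsin\lambda}\,\Lambda.$$
The ratio of this quantity to $\theta(\rho)\Lambda$ tends to $1$ as $s\to0$, uniformly in $\rho$. Since $\theta(\rho)\Lambda\to\infty$, both upper bounds follow. ∎

### A.8 Proof of Proposition 7

After negating all bits, the function to approximate is the indicator of $0^n$. Since $\rho\le1-c$, the ratio $\theta(\rho)/(\theta(\rho)-1)$ is bounded. Relative errors $o(1)$ in $\theta$ thus remain relative errors $o(1)$ in $\theta-1$.

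**Lower bound.** Use the construction of Section A.7 with $Q=4\varepsilon$. It gives a signed measure $\mu$ with $\|\mu\|_1\le2$ and $\mu(0^n)\ge4\varepsilon$. All $k$-conjunctions satisfy $|\mu(C)|\le\delta:=2E/s^2$. Integrating any $\varepsilon$-approximation against $\mu$ yields
$$\delta\sum_C|c_C|\ge4\varepsilon-2\varepsilon.$$
Hence $\mathrm{wt}\ge2\varepsilon/\delta$. Letting $s\to0$ proves the lower bound.

**Upper bound.** By linear-programming duality,
$$\mathrm{wt}=\sup\big\{\mu(0^n)-\varepsilon\|\mu\|_1:\ |\mu(C)|\le1\text{ for all $k$-conjunctions }C\big\},$$
where $\mu$ ranges over all signed measures on $\{0,1\}^n$.

Take a feasible $\mu$ with positive objective value, and put $A=\|\mu\|_1$ and $\beta=e^{-s^2k/2}$. Define $g$ and $t_a$ as before for the conjunction of $n$ zeros. Identity (2) still holds. We have $|t_a|\le1$ for $a\le k$ and $|t_a|\le A$ for all $a$. Lemma 2 gives
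$$\varepsilon A<\mu(0^n)\le A^{1-1/\theta_s}(1+A\beta)^{1/\theta_s}.$$
Thus, $\varepsilon^{\theta_s}<1/A+\beta$. By (3), eventually $\beta\le\varepsilon^{\theta_s}/2$. Then $A\le2\varepsilon^{-\theta_s}$ and $A\beta\le1$, so
$$\mu(0^n)\le2\varepsilon^{-(\theta_s-1)}.$$
Letting $s\to0$ completes the proof. ∎

### A.9 Proof of Proposition 8

Restrict the dataset to the $n$ originally selected features. Every subgroup that selects at most $n-\tau$ of them is a valid alternative. Hence some valid alternative has quality at least $f(n,n-\tau,Q)$.

Conversely, take a dataset with $q_n\ge Q$ whose value $q_{n-\tau}$ is arbitrarily close to $f(n,n-\tau,Q)$. Let $B$ attain $q_n$, and delete all features that $B$ does not select. This does not increase $q_{n-\tau}$.

If fewer than $n$ features remain, replicate all data objects many times. Then add features that equal $1$ on one fixed negative data object and $0$ elsewhere, until there are $n$. Let $B$ require the new features to be $0$. Now $B$ selects exactly $n$ features, and its quality has not decreased. The value $q_{n-\tau}$ has grown by at most the reciprocal of the number of negatives, which is arbitrarily small.

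In the resulting dataset, the valid alternatives are exactly the subgroups with at most $n-\tau$ selected features. ∎
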